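# Optimal refinement rates for first and cross moment bounds in convex-concave two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the first and cross moment bounds of Edirisinghe and Ziemba can be made to converge. The setting is a two-stage linear program with complete fixed recourse, whose constraints are affine in $K$ random parameters and whose costs are affine in $L$ others. For every joint distribution on a rectangle, we construct nested rectangular partitions on which $N$ cells leave a gap of order $N^{-1/\gamma}$ between the two bounds, where $\gamma=\max\{K/2,K-1\}+\max\{L/2,L-1\}$. If the domain and the cells may be products of polytopes, the order is $N^{-2/(K+L)}$. The partitions depend only on the distribution, and the constants only on the domain and the Lipschitz constant of the recourse function. Both exponents are optimal in the worst case. We also show that shrinking the cells is by itself enough for convergence on all problems exactly when the domain of the cost parameters is a simple polytope.

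*Keywords:* Stochastic programs with recourse; Moment bounds; Saddle functions; Nested partitions; Rate of convergence

## 1. Introduction

When the expectation in a stochastic program cannot be computed, it may be enclosed between two bounds that use only a few moments on each cell of a partition. The partition is refined until the bounds are close. Every cell adds a block to the approximating linear programs, so the cost of the method is governed by the number of cells that a given accuracy requires.

We study this number for the problem
$$Z^*:=\inf_{x\in X}\{\mathbf c^\top x+E\phi(x)\},\qquad E\phi(x):=\int_\Omega\phi(x,\omega)\,P(d\omega),\tag{1}$$
where $X$ is a nonempty polyhedron, $\omega=(\xi,\eta)$, and
$$\phi(x,\xi,\eta):=\min\{q(\eta)^\top y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$
The domain is $\Omega=\Xi\times\Theta$, where $\Xi\subset\mathbb R^K$ and $\Theta\subset\mathbb R^L$ are full-dimensional polytopes and $K,L\ge1$. Put $d:=K+L$.

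As in Edirisinghe and Ziemba [6], the maps $q,h,T$ are affine, recourse is complete, and $W^\top\pi\le q(\eta)$ is solvable for each $\eta\in\Theta$. A *recourse problem* will always mean data of this kind. The distribution $P$ is arbitrary. It may be discrete or singular, and $\xi$ and $\eta$ may be dependent.

The function $\phi(x,\cdot)$ is convex in $\xi$ and concave in $\eta$. We write $\Lambda(x)>0$ for a Lipschitz constant of it on $\Omega$. Since $W$ has finitely many bases, one may take $\Lambda(x)=O(1+|x|)$.

The bounds considered here were derived in [5]. The convergence theorem of [6, Theorem 3.5] asserts that the linear programming lower bound converges to $E\phi$ along nested partitions whose diameters tend to zero. It gives no rate. Related barycentric bounds are treated by Frauendorfer [8] and Kuhn [11]; see Maggioni and Spinelli [15] for a recent survey. For a saddle integrand and an arbitrary distribution, the best estimate known to us is the one that follows from Lipschitz continuity, which has order $N^{-1/d}$ with $N$ cells.

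Second-order rates are known in neighbouring problems. Dudley's construction [4] approximates one convex function by $N$ affine pieces with error $O(N^{-2/d})$. Katscher et al. [10] obtain this order for quadrature of convex functions under Lebesgue measure. Lemaire et al. [14] obtain it for one-dimensional quantization under assumptions on the density. The adaptive partitions of [7,16,17] are exact at a given $x$, but they change with $x$, and their size depends on the combinatorics of (2).

This paper replaces the convergence theorem by a sharp quantitative one. Put $\alpha_n:=\max\{n/2,n-1\}$ and
$$\gamma:=\begin{cases}\alpha_K+\alpha_L&\text{in the rectangular case,}\\ d/2&\text{in the polyhedral case.}\end{cases}\tag{3}$$
In the *rectangular case*, which is the one implemented in [6], the domain and the cells are rectangles with sides parallel to the axes. In the *polyhedral case* they are products of a $\xi$-polytope and an $\eta$-polytope. We prove the following.

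(i) Every $P$ has one nested sequence of partitions on which $N$ cells give a gap $O(\Lambda(x)N^{-1/\gamma})$ between the upper and lower bounds. This holds for all recourse problems and all $x$ at once (Theorem 4.5).

(ii) Neither exponent can be improved in the worst case, even for the lower bound alone and for partitions chosen with knowledge of the problem (Theorem 4.6).

(iii) The convergence assertion of [6] needs an additional hypothesis. It holds for all data if and only if $\Theta$ is a simple polytope (Theorem 2.4). Statement (i) does not need this hypothesis.

Thus rectangles attain the polyhedral order exactly when $K,L\le2$. For $K=L=3$, the order $N^{-1/6}$ improves to $N^{-1/4}$ with rectangles and to $N^{-1/3}$ with polytopes.

Section 2 recalls the bounds and proves (iii). Section 3 contains the required estimates for saddle functions. Section 4 constructs the partitions and proves (i) and (ii). Section 5 shows that the refinement can be driven by trial solutions, and Section 6 contains closing remarks.

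Throughout, $C$ and $c$ are positive constants that depend only on $\Omega$ and may change between occurrences. We use John's theorem [9]: a convex body in $\mathbb R^n$ lies between $z+\mathcal E$ and $z+n\mathcal E$ for some point $z$ and centred ellipsoid $\mathcal E$. For a body symmetric about the origin, $z=0$ and the factor $n$ may be replaced by $\sqrt n$.

## 2. Moment bounds on a partition

A *partition* $\mathscr S$ consists of finitely many disjoint convex Borel cells $\Omega_r=\Xi_r\times\Theta_r$ that cover $\Omega$ and whose closures are polytopes, possibly of lower dimension. Its *size* $|\mathscr S|$ is the total number of extreme points of these closures. The size is at least the number of cells. Let $p_r=P(\Omega_r)$, and let $E_r$ denote conditional expectation on $\Omega_r$. Cells with $p_r=0$ are omitted from all sums.

A function is *bi-affine* if it is a linear combination of $1$, $\xi_k$, $\eta_l$ and $\xi_k\eta_l$. Let $\mathscr P_r$ be the set of probability measures $Q$ on $\operatorname{cl}\Omega_r$ such that $\int\beta\,dQ=E_r\beta$ for all bi-affine $\beta$. The upper bound is
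$$\phi_U^r(x):=\max_{Q\in\mathscr P_r}\int\phi(x,\omega)\,Q(d\omega),$$
which is evaluated by a linear program in [5,6].

Let $v^j$ be the vertices of $\operatorname{cl}\Theta_r$, and put $h_x(\xi):=h(\xi)-T(\xi)x$. The lower bound is
$$\begin{aligned}\phi_L^r(x):=\inf_{y^j\ge0}\ &\sum_jq(v^j)^\top y^j\\ \text{s.t. }\ &W\sum_jy^j=E_r[h_x(\xi)],\\ &W\sum_jv_l^jy^j=E_r[\eta_lh_x(\xi)],\quad l=1,\dots,L.\end{aligned}\tag{4}$$
Set $\phi_U^{\mathscr S}:=\sum_rp_r\phi_U^r$ and $\phi_L^{\mathscr S}:=\sum_rp_r\phi_L^r$.

**Theorem 2.1** (Edirisinghe and Ziemba [5,6]). *For every $Q\in\mathscr P_r$,*
$$\phi_L^r(x)\le\int\phi(x,\omega)\,Q(d\omega)\le\phi_U^r(x).$$
*In particular, $\phi_L^{\mathscr S}\le E\phi\le\phi_U^{\mathscr S}$. Refining $\mathscr S$ weakens neither bound.*

Program (4) is therefore feasible, and its dual gives
$$\phi_L^r(x)=\sup\{E_r[\pi(\eta)^\top h_x(\xi)]:\ \pi\text{ affine},\ W^\top\pi(\eta)\le q(\eta)\text{ on }\Theta_r\},\tag{5}$$
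with $\sup\emptyset=-\infty$. This is a dual affine decision rule in the sense of [12].

Call a set $R\subset\Omega$ *admissible* if it is the product of a polytope in $\mathbb R^K$ and a simplex in $\mathbb R^L$. The next lemma uses the barycentric measure of [8].

**Lemma 2.2.** *Let $\Omega_r$ lie in an admissible set $R$. If $|\phi(x,\cdot)-\beta|\le\varepsilon$ on $R$ for a bi-affine $\beta$, then $\phi_U^r(x)-\phi_L^r(x)\le2\varepsilon$.*

**Proof.** Clearly $\phi_U^r(x)\le E_r\beta+\varepsilon$.

Let $w^j$ be the vertices of the simplex and $\lambda_j(\eta)$ its barycentric coordinates. Put $t_j=E_r\lambda_j$ and $\xi^j=E_r[\lambda_j(\eta)\xi]/t_j$. If $t_j=0$, take any $\xi^j\in\Xi_r$. The points $(\xi^j,w^j)$ belong to $R$, and every bi-affine $\beta$ satisfies $\sum_jt_j\beta(\xi^j,w^j)=E_r\beta$.

Let $\pi^j$ be dual optimal for (2) at $(\xi^j,w^j)$. The rule $\pi(\eta)=\sum_j\lambda_j(\eta)\pi^j$ is feasible in (5). Hence
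$$\phi_L^r(x)\ge\sum_jt_j\phi(x,\xi^j,w^j)\ge E_r\beta-\varepsilon.\qquad\square$$

### 2.1. Arbitrary refinements

The polytope $\Theta$ is *simple* if exactly $L$ edges meet at each vertex. Rectangles and simplices are simple.

**Lemma 2.3.** *If $\Theta$ is simple and $0<\delta\le c$, every subset of $\Theta$ of diameter at most $\delta$ lies in a simplex contained in $\Theta$ of diameter at most $C\delta$.*

**Proof.** For each vertex $v$, delete from $\Theta$ the facets that do not contain $v$. The resulting sets form a relatively open cover of $\Theta$. By compactness, there is $\lambda>0$ such that on each ball of radius $\lambda$ centred in $\Theta$, the polytope coincides with its tangent cone at some vertex.

Centre such a ball at a point of the given set. The cone is $\{t_1,\dots,t_L\ge0\}$ in suitable affine coordinates. Let $a_l\ge0$ be the infimum of $t_l$ over the set. The simplex
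$$\Big\{t:\ t_l\ge a_l\ \text{for all }l,\ \ \sum_l(t_l-a_l)\le C\delta\Big\}$$
contains the set and lies in the cone. For small $\delta$ it also lies in the ball. □

**Theorem 2.4.** (a) *If $\Theta$ is simple, every partition whose cells have diameter at most $\delta\le c$ satisfies $\phi_U^{\mathscr S}(x)-\phi_L^{\mathscr S}(x)\le C\Lambda(x)\delta$.*

(b) *If $\Theta$ is not simple and $P$ is uniform, there are a recourse problem and nested partitions with diameters tending to zero on all of which the lower bound is $-\infty$.*

**Proof.** Part (a) follows from Lemmas 2.3 and 2.2 with $\beta$ constant.

For (b), move a vertex with $m>L$ edges to the origin. Let $H$ be the matrix whose columns $w^1,\dots,w^m$ are the edge vectors. Take
$$W=[-I,\ H^\top,\ -H^\top],\qquad q(\eta)=(0,\eta,-\eta),\qquad h=0,\qquad T=0.$$
The dual constraints are $\pi\ge0$, $H\pi=\eta$, and they are solvable on $\Theta$. At $\eta=0$ the only solution is $\pi=0$, so recourse is complete by Farkas' lemma. At $\eta=sw^i$ with $s>0$, the only solution is $se_i$, because $w^i$ spans an extreme ray of the tangent cone.

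An affine rule that is feasible near the origin in $\Theta$ would thus be a linear map sending each $w^i$ to $e_i$. This is impossible, since the $w^i$ are linearly dependent.

Now partition $\Omega$ by half-open dyadic cubes, all translated by one generic vector. Every nonempty cell then has positive volume. At every level, some $\Theta_r$ is a neighbourhood of the origin in $\Theta$, and (5) equals $-\infty$ on that cell. □

The proof in [6] relies on continuity of an auxiliary linear program in parameters that enter its constraint matrix. Part (b) shows that the argument cannot cover every polytope. Part (a) confirms its conclusion for the rectangles used in the computations there.

## 3. Second differences of saddle functions

From now on, a *saddle function* is a Lipschitz function $f:\mathbb R^K\times\mathbb R^L\to\mathbb R$ that is convex in $\xi$ and concave in $\eta$. For an increment $\zeta=(a,b)$, define
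$$\Gamma_f(\omega;\zeta):=f(\xi+a,\eta)-f(\xi,\eta+b),\qquad D_f(\omega;\zeta):=\Gamma_f(\omega;\zeta)+\Gamma_f(\omega;-\zeta).$$
Both are linear in $f$, convex in $\zeta$, and zero at $\zeta=0$. The function $D_f(\omega;\cdot)$ is even, and it is the sum of the two nonnegative terms $D_f(\omega;(a,0))$ and $D_f(\omega;(0,b))$. Also,
$$\Gamma_f(\omega;\omega'-\omega)+\Gamma_f(\omega';\omega-\omega')=0.\tag{6}$$

Although $D_f(\omega;\cdot)$ involves only the two slices through $\omega$, it controls $f$ on product neighbourhoods of $\omega$.

**Lemma 3.1.** *For all $\omega,\chi,\zeta$,*
$$D_f(\omega+\chi;\zeta)\le4D_f(\omega;2\chi)+4D_f(\omega;2\zeta).$$

**Proof.** Take $\omega=0$, $\chi=(u,v)$ and $\zeta=(a,b)$. Write $D_f(0;(a,b))=D^1(a)+D^2(b)$. Put
$$g(\xi)=f(\xi,v)+f(\xi,-v),\qquad\Delta(\xi)=g(\xi)+g(-\xi)-2g(0)\ge0.$$
Concavity gives $g(\xi)\le2f(\xi,0)$, and therefore $\Delta(\xi)\le2D^1(\xi)+2D^2(v)$.

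The four nonnegative numbers $D_f((\pm u,\pm v);(a,0))$ have sum $\Delta(u+a)+\Delta(u-a)-2\Delta(u)$. Consequently,
$$\begin{aligned}D_f(\chi;(a,0))&\le2D^1(u+a)+2D^1(u-a)+4D^2(v)\\&\le2D_f(0;2\chi)+2D^1(2a),\end{aligned}$$
where the second step uses convexity and evenness. The same argument for $-f$, with the blocks exchanged, gives $D_f(\chi;(0,b))\le2D_f(0;2\chi)+2D^2(2b)$. Add the two inequalities. □

**Lemma 3.2.** *Let $R=R_1\times R_2$ be a product of polytopes and let $\omega\in R$. If $D_f(\omega;2\chi)\le m$ for all $\chi\in R-\omega$, then $|f-\beta|\le Cm$ on $R$ for some bi-affine $\beta$.*

**Proof.** For $(\xi',\eta')\in R$, apply Lemma 3.1 with $\chi=(0,\eta'-\eta)$ and $\zeta=(\xi'-\xi,0)$. It gives $D_f((\xi,\eta');\zeta)\le8m$. Hence, on $R_1$, the convex function $f(\cdot,\eta')$ exceeds a supporting affine function at $\xi$ by at most $8m$. Likewise, each $f(\xi',\cdot)$ is within $8m$ of an affine function on $R_2$.

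Choose a simplex of largest volume in $R_j$, relative to the affine hull of $R_j$. Let $J_j$ be affine interpolation at its vertices, acting on the $j$-th block. By maximality, the barycentric coordinates have modulus at most one on $R_j$. Thus $J_j$ has norm at most $d+1$ for the supremum norm, and it reproduces affine functions.

The function $\beta=J_1J_2f$ is bi-affine, and the identity $f-\beta=(f-J_1f)+J_1(f-J_2f)$ gives the estimate. □

### 3.1. A volume estimate

The sublevel sets of $D_f$ play the role that Macbeath regions play for convex bodies [2]. The next lemma is a saddle analogue of the volume-sensitive count of Arya et al. [1], and it shares their use of polarity. In the absence of a convex epigraph, the proof rests on (6).

**Lemma 3.3.** *Let $F$ be a $\Lambda$-Lipschitz saddle function such that each set $M(\omega):=\{\zeta:D_F(\omega;\zeta)\le1\}$ is bounded. Then*
$$\int_{\mathbb R^d}\frac{d\omega}{(\operatorname{vol}M(\omega))^2}\le C\Lambda^d,$$
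*with $C$ depending only on $d$. One of the two blocks may be absent.*

**Proof.** Let $\|\cdot\|_\omega$ be the norm with unit ball $M(\omega)$, and let $M(\omega)^\circ$ be the polar body. Fix $\omega$, write $\Gamma=\Gamma_F(\omega;\cdot)$, and put
$$S:=\{s:\ \Gamma(\zeta)\ge s^\top\zeta-1\text{ for all }\zeta\}.$$
This closed convex set lies in the ball $|s|\le2\Lambda$. We first show that
$$S-S\supset\tfrac12M(\omega)^\circ.\tag{7}$$

Let $\|\zeta\|_\omega=1$ and $s_0\in\partial\Gamma(0)\subset S$. Since $\Gamma(\zeta)+\Gamma(-\zeta)=1$, we may choose the sign of $\zeta$ so that $\Gamma(\zeta)-s_0^\top\zeta\ge1/2$. Take $s_1\in\partial\Gamma(\zeta)$ and put $t=(s_1-s_0)^\top\zeta\ge1/2$. For all $\chi$,
$$\Gamma(\chi)\ge s_1^\top\chi-t,\qquad\Gamma(\chi)\ge s_0^\top\chi.$$
A convex combination of these inequalities shows that $s=s_0+(s_1-s_0)/(2t)$ belongs to $S$. Moreover, $(s-s_0)^\top\zeta=1/2$. Comparison of support functions proves (7).

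By (7) and John's theorem, $S\supset s_\omega+2\lambda M(\omega)^\circ$ for some $s_\omega$, where $\lambda=1/(8d)$. Consider the closed set
$$\mathcal G:=\{(\omega,s):\ \Gamma_F(\omega;\zeta)\ge s^\top\zeta+\lambda\|\zeta\|_\omega-1\text{ for all }\zeta\}.$$
Its section at $\omega$ contains $s_\omega+\lambda M(\omega)^\circ$. By John's theorem again, that section has volume at least $c/\operatorname{vol}M(\omega)$.

Let $\mathcal G_s$ be the section at $s$. It is empty for $|s|>2\Lambda$. For $\omega,\omega'\in\mathcal G_s$, add the defining inequalities with the increments $\omega'-\omega$ and $\omega-\omega'$. By (6), this gives $\lambda\|\omega'-\omega\|_\omega\le2$. Thus $\operatorname{vol}\mathcal G_s\le C\operatorname{vol}M(\omega)$ for every $\omega\in\mathcal G_s$, and so
$$\int_{\mathcal G_s}\frac{d\omega}{\operatorname{vol}M(\omega)}\le C.$$
Tonelli's theorem now yields
$$\int\frac{d\omega}{(\operatorname{vol}M(\omega))^2}\le C\iint_{\mathcal G}\frac{d\omega\,ds}{\operatorname{vol}M(\omega)}\le C\Lambda^d.\qquad\square$$

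## 4. Rate of convergence

The two cases of (3) are treated together. In the polyhedral case, put $G_f:=D_f$. In the rectangular case, rescale so that $\Omega=[0,1]^d$ and put
$$G_f(\omega;(a,b)):=\sum_{k=1}^KD_f(\omega;\|a\|_1e_k)+\sum_{l=1}^LD_f(\omega;\|b\|_1e_{K+l}).$$
In both cases $G_f$ is linear in $f$. As a function of $\zeta$ it is nonnegative, even and convex, and it is the sum of its values at $(a,0)$ and $(0,b)$. If $f$ is $\Lambda$-Lipschitz, convexity and Lemma 3.1 give
$$D_f(\omega;\zeta)\le G_f(\omega;\zeta)\le C\Lambda|\zeta|,\tag{8}$$
$$G_f(\omega+\chi;\zeta)\le4d\,[G_f(\omega;2\chi)+G_f(\omega;2\zeta)].\tag{9}$$

### 4.1. Reference functions

Let $\mathscr F$ be the convex set of $1$-Lipschitz saddle functions, and let
$$f_*(\xi,\eta):=\sqrt{1+|\xi|^2}-\sqrt{1+|\eta|^2}.$$
Given $g_0,g_1,\ldots\in\mathscr F$, define
$$F_\nu:=\sum_{\mu=0}^\nu2^\mu(f_*+g_\mu),\qquad M_\nu(\omega):=\{\zeta:\ G_{F_\nu}(\omega;\zeta)\le1\}.$$
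The bodies $M_\nu(\omega)$ will prescribe the shapes of the cells. They decrease with $\nu$.

The Lipschitz constant of $F_\nu$ is at most $C2^\nu$. For $\omega$ in any bounded set, $D_{f_*}(\omega;\zeta)$ is at least a positive multiple of $\min\{|\zeta|^2,|\zeta|\}$. Hence every $M_\nu(\omega)$ is bounded and, with $\mathbb B$ the unit ball,
$$c2^{-\nu}\mathbb B\subset M_\nu(\omega)\subset C2^{-\nu/2}\mathbb B\qquad(\omega\in\Omega).\tag{10}$$
Fix a cube $\Omega^+$ containing $\Omega+C\mathbb B$ for this $C$. No constant below depends on the choice of the $g_\mu$.

**Lemma 4.1.** *For every Borel set $O\subset\Omega^+$,*
$$\int_O\frac{d\omega}{\operatorname{vol}M_\nu(\omega)}\le C2^{\gamma\nu}.$$
*In the polyhedral case, the right side may be replaced by $C(\operatorname{vol}O)^{1/2}2^{\gamma\nu}$.*

**Proof.** The polyhedral case follows from Lemma 3.3 and the Cauchy–Schwarz inequality.

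In the rectangular case, let $\Lambda=C2^\nu$ be a Lipschitz constant of $F_\nu$. Define $u_i=u_i(\omega)>0$ by $D_{F_\nu}(\omega;e_i/u_i)=1$, so that $u_i\le2\Lambda$. By convexity, $M_\nu(\omega)$ contains every $(a,b)$ for which $\|a\|_1\max_ku_k\le1/d$ and $\|b\|_1\max_lu_{K+l}\le1/d$. Therefore
$$\frac1{\operatorname{vol}M_\nu(\omega)}\le C\sum_{k,l}u_k^K\,u_{K+l}^L.\tag{11}$$

Apply Lemma 3.3 to the restrictions of $F_\nu$ to lines parallel to $e_i$, and to planes parallel to $e_k$ and $e_{K+l}$. The sublevel set has length $2/u_i$ on a line, and area at most $4/(u_ku_{K+l})$ on a plane. Hence
$$\int u_i^2\,d\omega_i\le C\Lambda,\qquad\iint u_k^2u_{K+l}^2\,d\xi_k\,d\eta_l\le C\Lambda^2.$$
Integration over the remaining coordinates gives
$$\int_{\Omega^+}\Big(1+\frac{u_k^2}\Lambda\Big)\Big(1+\frac{u_{K+l}^2}\Lambda\Big)\,d\omega\le C.$$

Finally, $u^n\le C\Lambda^{\alpha_n}(1+u^2/\Lambda)$ for $0\le u\le2\Lambda$ and $n\in\{K,L\}$. For $n=1$ this is the arithmetic–geometric mean inequality, and for $n\ge2$ it follows from $u^n\le(2\Lambda)^{n-2}u^2$. Substitute this estimate in (11). □

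We next choose $g_\nu$ so that the bodies $M_\nu$ suit every saddle function on average under $P$. Define
$$m_f(\omega):=\frac1{\operatorname{vol}M_\nu(\omega)}\int_{M_\nu(\omega)}G_f(\omega;\zeta)\,d\zeta.$$
The idea of repeatedly adding a badly served test function, while tracking a logarithmic potential, comes from sequential design [18] and geometric reweighting [3].

**Lemma 4.2.** *There are constants $c_0,C_0>0$, depending only on $\Omega$, with the following property. Fix $g_0,\dots,g_{\nu-1}$, start from $g_\nu=0$, and put $\theta=c_02^{-\nu/2}$. Whenever a function $f\in\mathscr F$ is found that violates*
$$\int m_f\,dP\le C_02^{-\nu},\tag{12}$$
*replace $g_\nu$ by $(1-\theta)g_\nu+\theta f$. At most $C(1+\nu)2^{\nu/2}$ replacements can occur. In particular, some $g_\nu\in\mathscr F$ makes (12) hold for all $f\in\mathscr F$.*

**Proof.** For $\omega\in\Omega$, write $V=G_{F_\nu}(\omega;\cdot)$, $M=M_\nu(\omega)$ and $I(\omega)=\int e^{-V(\zeta)}d\zeta$. We have $V\le1$ on $M$, and $V\ge\|\cdot\|_M-1$ everywhere, where $\|\cdot\|_M$ is the norm with unit ball $M$. Thus
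$$e^{-1}\operatorname{vol}M\le I(\omega)\le e\,d!\operatorname{vol}M.\tag{13}$$
By (10), the potential $\Psi:=\int\log I\,dP$ stays in a fixed interval of length $C(1+\nu)$.

Consider one replacement and put $Y=\theta2^\nu G_f(\omega;\cdot)$. By (8) and (10), a small $c_0\le1/2$ ensures that $Y\le1$ on $M$. Then $1-e^{-Y}\ge Y/2$ on $M$, and (13) gives
$$\int e^{-V-Y}d\zeta\le\big(1-c_1\theta2^\nu m_f(\omega)\big)I(\omega),\qquad c_1:=\frac1{2e^2d!}.$$

Since $2^\nu G_{g_\nu}\le V$, the new function $V^{\rm new}$ satisfies
$$V^{\rm new}(\zeta)\ge(1-\theta)(V+Y)(\zeta)\ge(V+Y)((1-\theta)\zeta).$$
A change of variables now shows that
$$\log I^{\rm new}(\omega)\le\log I(\omega)+2d\theta-c_1\theta2^\nu m_f(\omega).$$
With $C_0=(2d+1)/c_1$, each replacement lowers $\Psi$ by at least $\theta$. □

### 4.2. Construction of the partitions

**Lemma 4.3.** *Let $\kappa=16d$. If $\omega'\in\omega+M_\nu(\omega)/(2\kappa)$, then*
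$$\kappa^{-1}M_\nu(\omega)\subset M_\nu(\omega')\subset\kappa M_\nu(\omega).$$

**Proof.** If $\omega'-\omega$ and $\zeta$ belong to $M_\nu(\omega)/2$, then (9) gives $G_{F_\nu}(\omega';\zeta)\le8d$. By convexity, the first inclusion therefore holds whenever $\omega'-\omega\in M_\nu(\omega)/2$. Under the stated hypothesis, that inclusion gives $\omega-\omega'\in M_\nu(\omega')/2$. The two points may thus be exchanged. □

*Regions.* Put $\rho=1/(8\kappa)$. Let $\sigma\in(0,\rho)$ be a small constant, to be fixed below, and put $\tau=2\kappa^2\sigma$. At level $\nu$, choose a maximal family of points $\omega_i\in\Omega$ such that the sets $\omega_i+\sigma M_i$ are disjoint, where $M_i:=M_\nu(\omega_i)$. The family is finite by (10). Call $B_i:=\omega_i+\rho M_i$ a *region* of level $\nu$. Lemma 4.3 has three consequences.

(A) *The sets $\omega_i+\tau M_i$ cover $\Omega$.* For $\omega\in\Omega$, the set $\omega+\sigma M_\nu(\omega)$ meets some $\omega_i+\sigma M_i$. Comparison at a common point gives $M_\nu(\omega)\subset\kappa^2M_i$, so $\omega\in\omega_i+\tau M_i$.

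(B) *At most $C\int_O d\omega/\operatorname{vol}M_\nu(\omega)$ regions of level $\nu$ lie in a Borel set $O$.* Each of the disjoint sets $\omega_i+\sigma M_i$ contributes at least $(\sigma/\kappa)^d$ to the integral.

(C) *For $\mu\le\nu$, a region $B_i$ of level $\nu$ meets at most $C$ regions $B_j$ of level $\mu$, and each of these has $M_j\supset\kappa^{-2}M_i$.* Put $M=M_\mu(\omega_i)\supset M_i$. Comparison at a common point gives $\kappa^{-2}M\subset M_j\subset\kappa^2M$. The disjoint sets $\omega_j+\sigma M_j$ thus lie in $\omega_i+CM$, and each has volume at least $c\operatorname{vol}M$.

*Patches.* We cover each set $\Omega\cap(\omega_i+\tau M_i)$ by at most $C$ polytopes, called *patches*. Each patch is defined by at most $C$ inequalities, each involving only $\xi$ or only $\eta$. Each patch also lies in an admissible subset of $B_i$. To construct them, let
$$M_i^1=\{a:(a,0)\in M_i\},\qquad M_i^2=\{b:(0,b)\in M_i\},$$
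so that $M_i\subset M_i^1\times M_i^2\subset2M_i$.

In the polyhedral case, John's theorem provides parallelotopes with $M_i^j\subset\Pi^j\subset dM_i^j$. Triangulate the $\eta$-factor of $\Omega\cap(\omega_i+\tau(\Pi^1\times\Pi^2))$. This factor has at most $C$ facets, so at most $C$ simplices are needed. Their products with the $\xi$-factor are the patches. They are admissible, and they lie in $B_i$ if $2d\tau\le\rho$.

In the rectangular case, $M_i^j$ is an $\ell_1$-ball of some radius $s_j\le C$. Choose an integer power of two $\ell_j\in(\tau s_j/2,\tau s_j]$. The patches are those products of closed dyadic cubes of sides $\ell_1$ and $\ell_2$ that lie in $\Omega$ and meet $\omega_i+\tau M_i$. For small $\sigma$, Lemma 2.3 encloses each patch in an admissible subset of $\omega_i+C\tau M_i\subset B_i$. These requirements fix $\sigma$.

*Cells.* A *face* of a finite family of hyperplanes is a nonempty set obtained by prescribing, for each hyperplane, either equality or one of the two strict inequalities. A family of $n\ge1$ hyperplanes has at most $Cn^d$ faces.

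Order the patches of level $\nu$. For a patch $R$, let $\mathcal H(R)$ consist of the defining hyperplanes of all patches of that level that meet $R$. By (C), it has at most $C$ members. The part of $R$ not covered by earlier patches is a union of faces of $\mathcal H(R)$.

These faces, taken over all $R$, form a partition $\mathscr T^\nu$ into product cells. In the rectangular case the cells are rectangles. Let $\mathscr S^\nu$ be the common refinement of $\mathscr T^0,\dots,\mathscr T^\nu$, and denote its bounds by $\phi_L^\nu$ and $\phi_U^\nu$.

To apply the construction to a recourse problem, define on $\mathbb R^d$
$$f_x(\xi,\eta):=\frac12\max_{\eta'\in\Theta}\min_{\xi'\in\Xi}\Big\{\frac{\phi(x,\xi',\eta')}{\Lambda(x)}+|\xi-\xi'|-|\eta-\eta'|\Big\}.$$
The expression in braces is jointly convex in $(\xi,\xi')$ and jointly concave in $(\eta,\eta')$. Hence $f_x\in\mathscr F$, and $\phi(x,\cdot)=2\Lambda(x)f_x$ on $\Omega$.

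**Proposition 4.4.** *For any $g_0,\dots,g_\nu\in\mathscr F$, we have $|\mathscr S^\nu|\le C2^{\gamma\nu}$. There is a constant $C_1$, depending only on $\Omega$, such that for every recourse problem and every $x$,*
$$\phi_U^\nu(x)-\phi_L^\nu(x)\le C_1\Lambda(x)\int m_{f_x}\,dP.\tag{14}$$

**Proof.** We begin with (14) and write $f=f_x$. Each cell $\Omega_r$ lies in an admissible set $R\subset B_i$ of level $\nu$. For $\omega\in\Omega_r$, Lemma 4.3 gives
$$R-\omega\subset2\rho M_i\subset M_\nu(\omega)/4.$$
If $\chi\in R-\omega$, convexity bounds $G_f(\omega;2\chi)$ by the average of $G_f(\omega;\cdot)$ over $2\chi+M_\nu(\omega)/2$. This set lies in $M_\nu(\omega)$, so $D_f(\omega;2\chi)\le2^dm_f(\omega)$. Lemmas 3.2 and 2.2 now give
$$\phi_U^r(x)-\phi_L^r(x)\le C\Lambda(x)m_f(\omega)\qquad\text{for every }\omega\in\Omega_r.$$
Integration with respect to $P$ proves (14).

We turn to the size. By (B) and Lemma 4.1, there are at most $C2^{\gamma\nu}$ regions of level $\nu$. Assign each cell of $\mathscr S^\nu$ to a region $B_i$ that contains its cell of $\mathscr T^\nu$.

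For $\mu\le\nu$, let $\mathcal H_{i\mu}$ be the union of the families $\mathcal H(R)$ over the patches $R$ of level $\mu$ that meet $B_i$. By (C), it has at most $C$ members. Every cell of $\mathscr T^\mu$ that meets $B_i$ is a face of a subfamily of $\mathcal H_{i\mu}$.

*Rectangular case.* Let $s_1,s_2$ be the radii belonging to $B_i$. By two applications of (C), every patch contributing to some $\mathcal H_{i\mu}$ has dyadic sides at least $cs_1$ in $\xi$ and at least $cs_2$ in $\eta$. All these hyperplanes therefore belong to one dyadic grid, whose spacings are comparable to $s_1$ and $s_2$. At most $C$ of them meet $B_i$. Thus at most $C$ rectangles are assigned to $B_i$, as required.

*Polyhedral case.* Say that a level $\mu<\nu$ *cuts* $B_i$ if $B_i$ meets the boundary, in $\mathbb R^d$, of a cell of $\mathscr T^\mu$. Otherwise $B_i$ lies inside one such cell. Let $t_i$ be the number of levels that cut $B_i$.

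Combine $\mathcal H_{i\nu}$ with the families $\mathcal H_{i\mu}$ of the cutting levels. The combined family has at most $C(1+t_i)$ members. Each cell assigned to $B_i$ is a union of its faces, and the extreme points of the closed cell are among its zero-dimensional faces. Hence
$$|\mathscr S^\nu|\le C\sum_i(1+t_i)^{2d}.\tag{15}$$

The partition $\mathscr T^\mu$ has at most $C2^{\mu d/2}$ cells, each of diameter at most $C2^{-\mu/2}$. For a convex set of diameter at most $s$, the points within distance $t$ of its boundary fill a volume of at most $Ct(s+t)^{d-1}$. By (10), the regions cut by level $\mu$ therefore lie in a set of volume at most
$$C\,2^{\mu d/2}\,2^{-\nu/2}\,2^{-\mu(d-1)/2}=C2^{-(\nu-\mu)/2}.$$
By (B) and the second assertion of Lemma 4.1, there are at most $C2^{-(\nu-\mu)/4}2^{\gamma\nu}$ such regions.

If $t_i\ge t\ge1$, some level $\mu\le\nu-t$ cuts $B_i$. The number of these indices $i$ is thus at most $C2^{-t/4}2^{\gamma\nu}$. Summation in (15) completes the proof. □

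**Theorem 4.5.** *Let $P$ be any probability measure on $\Omega$, and let $\gamma$ be given by (3). There is a nested sequence of partitions $\mathscr S^\nu$, depending only on $\Omega$ and $P$ and made of rectangles in the rectangular case, with cell diameters at most $C2^{-\nu/2}$ and*
$$|\mathscr S^\nu|\le C2^{\gamma\nu},$$
*such that for every recourse problem and every $x$,*
$$0\le\phi_U^\nu(x)-\phi_L^\nu(x)\le C\Lambda(x)2^{-\nu}.\tag{16}$$
*In particular, for every $N\ge C$, some member of the sequence has size at most $N$ and gap at most $C\Lambda(x)N^{-1/\gamma}$.*

**Proof.** Choose $g_0,g_1,\dots$ in turn by Lemma 4.2, so that (12) holds at every level for all $f\in\mathscr F$. The partitions are nested by definition. The diameter estimate follows from (10), and the other two estimates from Proposition 4.4. For the last assertion, take the largest $\nu$ with $C2^{\gamma\nu}\le N$. □

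Both bounds thus converge monotonically and locally uniformly in $x$. This implies the pointwise convergence and epi-convergence considered in [6].

Suppose also that $Z^*$ is finite and $\Lambda(x)\le\Lambda$ on $X$. Such a $\Lambda$ exists whenever $X$ is bounded. Then both approximating optimal values are within $C\Lambda2^{-\nu}$ of $Z^*$, and every solution of the lower model is $C\Lambda2^{-\nu}$-optimal for (1).

### 4.3. Sharpness

**Theorem 4.6.** *Let $\Omega=[0,1]^d$ and $N\ge1$. In each case of (3), there are a distribution $P$ and a recourse problem, with $\phi$ independent of $x$ and $1$-Lipschitz, such that every partition of the corresponding kind with at most $N$ cells satisfies*
$$E\phi-\phi_L^{\mathscr S}\ge cN^{-1/\gamma}.$$
*In the polyhedral case $P$ is uniform.*

**Proof.** Let $\delta>0$ be small and $n\in\{K,L\}$. Put $\gamma_n=n/2$ in the polyhedral case and $\gamma_n=\alpha_n$ in the rectangular case.

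We construct an absolutely continuous distribution $P_n$ on $[0,1]^n$ and a polyhedral convex function $\psi_n$ with Lipschitz constant at most $C$. Let $A\subset[0,1]^n$ be a polytope, or a closed rectangle in the rectangular case. Call $A$ *heavy* if $P_n(A)\ge C_2\delta^{\gamma_n}$, where $C_2$ is a large constant. Every heavy $A$ will have two properties.

(a) $E[\psi_n(z)\mid A]-\psi_n(E[z\mid A])\ge c\delta$.

(b) There are a set $A'\subset A$ with $P_n(A')\ge cP_n(A)$ and a vector $b$ with $A'\pm b\subset A$ such that
$$\psi_n(z+b)+\psi_n(z-b)-2\psi_n(z)\ge c\delta\qquad(z\in A').$$

*Polyhedral case, or $n=1$.* Let $P_n$ be uniform. Let $\psi_n$ be a maximum of finitely many tangent planes of $|z|^2$ that is within $\delta$ of $|z|^2$ on the cube.

The set $A$ contains an ellipsoid $z_0+\mathcal E$ of volume at least $n^{-n}\operatorname{vol}A$. Let $2b$ be a longest semi-axis, so that $|b|^2\ge cC_2^{2/n}\delta$. The conditional variance of $z$ on $A$ is at least $c|b|^2$, so the difference in (a) is at least $c|b|^2-\delta$. With $A'=z_0+\mathcal E/2$, the difference in (b) is at least $2|b|^2-2\delta$. A large $C_2$ gives both properties.

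*Rectangular case, $n\ge2$.* Put $t(z)=\sum_iz_i-n/2$ and $\psi_n=|t|$. Let $P_n$ be uniform on $U=\{z\in[0,1]^n:|t(z)|\le\delta\}$, which has volume at least $c\delta$.

If $\max_At<3\delta$ or $\min_At>-3\delta$, then $A\cap U$ lies in a simplex with legs $4\delta$ at a corner of $A$. In that case $P_n(A)\le C\delta^{n-1}$. For large $C_2$, the main diagonal of a heavy $A$ therefore contains a point $z_s$ with $t(z_s)=s$ for each $|s|\le3\delta$.

Put $H=A\cap U$. The two subsets $(3z_{\pm\delta}+H)/4$ of $H$ each have conditional probability $4^{-n}$, and on them $\pm t\ge\delta/2$. Since $E|t|-|Et|=2\min\{Et_+,Et_-\}$, property (a) follows.

For (b), take $A'=(z_0+H)/2$ and $b=(z_{3\delta}-z_0)/2$. Then $A'$ has conditional probability $2^{-n}$ and $A'\pm b\subset A$. The second difference on $A'$ equals $3\delta-2|t|\ge2\delta$.

*The instance.* Let $P=P_K\otimes P_L$ and $\phi=\psi_K(\xi)-\psi_L(\eta)$. On every cell, $\xi$ and $\eta$ are conditionally independent.

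If $\operatorname{cl}\Xi_r$ is heavy, replace $\xi$ by its conditional mean. If instead $\operatorname{cl}\Theta_r$ is heavy, move each $\eta\in A'$ to $\eta+b$ or $\eta-b$ with equal probabilities. Either operation produces a measure in $\mathscr P_r$ and lowers the expectation of $\phi$ by at least $c\delta$. By Theorem 2.1, $E_r\phi-\phi_L^r\ge c\delta$ on these cells.

Every other cell has nonnegative error and probability at most $C_2^2\delta^\gamma$. Choose $\delta=cN^{-1/\gamma}$ so that $NC_2^2\delta^\gamma\le1/2$. The cells with a heavy factor then carry at least half the probability, which gives the estimate.

It remains to represent $\phi$ in the form (2). Write $\psi_K=\max_ih_i$ and $-\psi_L=\min_jq_j$ with $h_i$ and $q_j$ affine, and take $\bar q\ge\max_{j,\eta\in\Theta}|q_j(\eta)|$. With all variables nonnegative,
$$\begin{aligned}\phi=\min\ &y^+-y^-+\sum_jq_j(\eta)w_j+\bar qw_0\\ \text{s.t. }\ &y^+-y^--y_i=h_i(\xi)\quad\text{for all }i,\qquad\sum_jw_j-w_0=1.\end{aligned}$$
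This program is feasible and bounded for every right-hand side. Dividing the costs by a constant makes $\phi$ $1$-Lipschitz. □

## 5. Refinement from trial solutions

Theorem 4.5 tests (12) against all saddle functions. To solve one problem, it suffices to test the recourse function at the solutions of the lower model. This agrees with the practice in [6] of evaluating the upper bound only at those solutions.

Assume that $X$ is bounded, and use one Lipschitz constant $\Lambda(x)=\Lambda$ for all $x\in X$. Begin with $\nu=0$ and $g_0=0$.

- *Step 1.* Construct $\mathscr T^\nu$ from the current $F_\nu$, and form $\mathscr S^\nu$ using the partitions accepted at earlier levels. Find a minimizer $x_L$ of $\mathbf c^\top x+\phi_L^\nu(x)$ over $X$.
- *Step 2.* If $\phi_U^\nu(x_L)-\phi_L^\nu(x_L)\le C_0C_1\Lambda2^{-\nu}$, accept $\mathscr T^\nu$ and $x_L$, increase $\nu$ by one, and set $g_\nu=0$. Otherwise replace $g_\nu$ by $(1-\theta)g_\nu+\theta f_{x_L}$, where $\theta=c_02^{-\nu/2}$. Return to Step 1.

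The distribution enters only through the probabilities and the first and cross moments of cells.

**Theorem 5.1.** *Under these assumptions, let $0<\varepsilon\le\Lambda/2$. The method certifies an $\varepsilon$-optimal solution of (1) after at most*
$$C(\Lambda/\varepsilon)^{1/2}\log(\Lambda/\varepsilon)$$
*executions of Step 1, each on a partition of size at most $C(\Lambda/\varepsilon)^\gamma$. The accepted partitions $\mathscr S^\nu$ are nested.*

**Proof.** By (14), $\phi_L^\nu$ is finite. It is polyhedral, so $x_L$ exists.

If the test in Step 2 fails, (14) shows that $f_{x_L}$ violates (12). By Lemma 4.2, this happens at most $C(1+\nu)2^{\nu/2}$ times at level $\nu$. At every execution of Step 1,
$$\mathbf c^\top x_L+\phi_L^\nu(x_L)\le Z^*\le\mathbf c^\top x_L+E\phi(x_L)\le\mathbf c^\top x_L+\phi_U^\nu(x_L).$$
It therefore suffices to complete the first level with $C_0C_1\Lambda2^{-\nu}\le\varepsilon$. Sum the numbers of executions up to that level, and use Proposition 4.4 for the sizes. □

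## 6. Concluding remarks

In the worst case, the first and cross moment bounds need order $(\Lambda/\varepsilon)^{\alpha_K+\alpha_L}$ rectangles, or order $(\Lambda/\varepsilon)^{(K+L)/2}$ products of polytopes, to reach accuracy $\varepsilon$. These orders are unchanged when the partitions must be nested and must serve every decision and every recourse problem. For a given $\Lambda$, the upper estimates do not depend on the number of scenarios or on the dimensions of the two linear programs.

The results have several limitations. The constants obtained here grow rapidly with $K+L$. The instances of Theorem 4.6 depend on $N$, so a fixed problem may converge faster. Theorem 5.1 counts approximating models and excludes the geometric work of forming the cells. Finally, the rates are proved for the partitions of Section 4. Whether the coordinate-splitting strategies tested in [6] attain the rectangular rate is not settled here.
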